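# Exact Guaranteed Orders of the Gauss-Newton-Secant Method for Zero Residual Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a residual $F+G$ that vanishes at the solution, the Gauss-Newton-Secant method is known to have order at least $\varphi=(1+\sqrt5)/2$, and at least 2 if $G\equiv0$. We determine what lies between these values. We assume that the Jacobian at the solution has full rank and that the divided difference of $G$ has a Lipschitz derivative near the solution. For given $G$, divided difference and Jacobian, we find the best R-order valid for all $F$ with Lipschitz derivative, and construct an $F$ that attains it. Taken over all dimensions, these guaranteed orders form a set resembling the Lagrange spectrum. It is dense in $[\varphi,\omega]$, where $\omega=1.6956\ldots$ solves $\omega^3=\omega^2+2$. Above $\omega$, its closure has measure zero and Hausdorff dimension $\ln\varphi/\ln\omega$. Above $\sqrt3$, it is an explicit sequence decreasing from 2 to $\sqrt3$. For two unknowns, exactly five guaranteed orders occur.

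**Keywords:** nonlinear least squares problem; differential-difference method; divided differences; exact order of convergence; lower bound

**MSC:** 65H10; 41A25; 28A80

## 1. Introduction

Fitting a model to data and solving an overdetermined system both lead to the problem

$$\min_{x\in\mathbb R^p}\ \tfrac12\|F(x)+G(x)\|^2,\qquad F,G:\mathbb R^p\to\mathbb R^m,\quad m\ge p. \tag{1}$$

When the derivative is available only for $F$, one can apply the Gauss-Newton-Secant method [1,2]

$$x_{n+1}=x_n-A_n^+\big(F(x_n)+G(x_n)\big),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}),\qquad n\ge0. \tag{2}$$

Here $A^+=(A^TA)^{-1}A^T$, and $G(x,y)$ is a divided difference, that is, a matrix with $G(x,y)(x-y)=G(x)-G(y)$. For $m=p$, this is the method of Cătinaş [3].

Argyros, Shakhno and Shunkin [1, Corollaries 1 and 2] obtained the order $\varphi=(1+\sqrt5)/2$ for zero residual, and the order 2 when also $G\equiv0$. Both results cover every $F$ with Lipschitz derivative. The analysis was extended to generalized Lipschitz conditions in [4]. The exact order of the scalar secant method is treated in [5,6]. For systems, it is known that the order of a method can depend on the divided difference used [7]. The R-order implied by a given system of coupled error inequalities was studied in [8].

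We ask how far the order $\varphi$ can be raised for a given $G$ and a given Jacobian at the solution. To our knowledge, this has not been determined before. Under the conditions of Section 2, we obtain a formula for the best order, a matching example for every such pair of data, and a complete description of the closure of the set of these orders.

Section 2 gives the assumptions. Section 3 proves the formula, and Section 4 describes the set of orders. Section 5 treats a fixed number of unknowns. Examples and conclusions follow in Sections 6 and 7.

## 2. Description of the Problem

We place the solution at $x^*=0$, use Euclidean norms, and assume throughout:

- **(C1)** $F'$ is Lipschitz near 0, and $F(0)+G(0)=0$.
- **(C2)** The map $(x,y)\mapsto G(x,y)$ has a Lipschitz derivative near $(0,0)$.
- **(C3)** The matrix $A_*=F'(0)+G(0,0)$ has rank $p$.

Away from the solution, $G$ may be nondifferentiable. If $G''$ is Lipschitz near 0, then (C2) holds for the usual coordinatewise divided difference. The $j$th column of this $G(u,v)$ is

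$$\int_0^1\partial_jG\big(u_1,\dots,u_{j-1},\,v_j+t(u_j-v_j),\,v_{j+1},\dots,v_p\big)\,dt. \tag{3}$$

**Definition 1.** The *order* (R-order [9]) of a sequence $x_n\to0$ is $\liminf_n(-\ln\|x_n\|)^{1/n}$. Fix $G$, its divided difference and $A_*$. The *guaranteed order* $\rho$ is the infimum of the orders of all sequences (2) converging to 0, over all $F$ satisfying (C1) and (C3) with this $A_*$.

We shall see that $\rho$ depends only on the bilinear map

$$b(u,v)=A_*^+\,\frac{d}{dt}G(0,tv)u\,\Big|_{t=0},\qquad u,v\in\mathbb R^p .$$

Below, $z$ always denotes $1/\lambda$. The letters $c$ and $C$ denote positive constants independent of $n$ and $s$.

**Lemma 1.** *Write method (2) as $x_{n+1}=\Psi(x_n,x_{n-1})$. Near $(0,0)$, the map $\Psi$ is well defined and*

$$\|\Psi(x,y)-b(x,y)\|\le C\|x\|\big(\|x\|+\|y\|^2\big). \tag{4}$$

**Proof.** The matrix $A=F'(x)+G(x,y)$ has rank $p$, and $A^+=A_*^++O(\|x\|+\|y\|)$. Since $F(x)+G(x)=F(x)-F(0)+G(x,0)x$, we have

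$$\Psi(x,y)=A^+\big[F'(x)x-F(x)+F(0)\big]+A^+\big[G(x,y)-G(x,0)\big]x .$$

The first bracket is $O(\|x\|^2)$. By (C2), the second is $\frac{d}{dt}G(0,ty)|_{t=0}+O(\|y\|(\|x\|+\|y\|))$. This gives (4). □

For a sequence $\{x_n\}_{n\ge-1}$, put $\varepsilon_n=x_n-b(x_{n-1},x_{n-2})$, $n\ge1$.

**Lemma 2.** *Let a sequence (2) converge to 0. Fix $1<\lambda\le2$ and an integer $K\ge0$. For $n>K$, consider the condition*

$$\|x_{n-k}\|\le e^{-sz^k},\qquad 1\le k\le K+2. \tag{5}$$

*For large $s$, it implies*

$$\|\varepsilon_{n-k}\|\le Ce^{-2sz^{k+1}},\qquad 0\le k\le K. \tag{6}$$

*If, for some fixed $\tau>1$ and all large $s$, it also implies $\|x_n\|\le Ce^{-\tau s}$, then the order of $\{x_n\}$ is at least $\lambda$.*

**Proof.** Estimate (6) follows from (4) and $2z\ge1$. Under the last assumption, there is $s_0$ such that, for $s\ge s_0$, condition (5) for $(n,s)$ implies (5) for $(n+1,\lambda s)$. Since $x_n\to0$, it holds for some $(n_0,s_0)$. Hence $\|x_{n_0+j}\|\le\exp(-s_0\lambda^j)$ for all $j\ge0$. □

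## 3. The Guaranteed Order of Method (2)

We expand the error over binary trees, much as in Butcher's theory of Runge-Kutta methods [10]. This requires some definitions.

Consider finite words in the letters 1 and 2, including the empty word $o$. The *depth* $|\nu|$ of a word is the sum of its letters. The number of words of depth $k$ is a Fibonacci number between $\varphi^{k-1}$ and $\varphi^k$.

**Definition 2.** A *tree* $T$ is a set of words closed under taking prefixes. It may be empty or infinite. Its *branches* are the trees $T_\nu=\{\mu:\nu\mu\in T\}$. A *leaf* is a word outside $T$ all of whose proper prefixes are in $T$. In particular, the empty tree has the single leaf $o$. The *profile* of a finite tree is $d=(d_0,d_1,\dots)$, where $d_k$ counts its leaves of depth $k$.

For $\varphi<\lambda\le2$, put

$$N_T(\lambda)=\sum_{\nu\in T}z^{|\nu|}\le\frac1{1-z-z^2},\qquad w_T(\lambda)=1-(1-z-z^2)N_T(\lambda).$$

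For a nonempty tree,

$$N_T=1+zN_{T_1}+z^2N_{T_2},\qquad w_T=zw_{T_1}+z^2w_{T_2}. \tag{7}$$

For a finite tree, induction on (7) and the substitution $z=1/\varphi$ give

$$w_T=\sum_kd_kz^k,\qquad \sum_kd_k\varphi^{-k}=1. \tag{8}$$

The second identity is Kraft's equality for letter costs 1 and 2. By the first, the profile determines the polynomial $N_T$, so only finitely many trees share a profile.

The function $w_T$ is continuous and nonincreasing in $\lambda$. For infinite $T$, this follows by passing to the limit in the truncations $T|_n=\{\nu\in T:|\nu|<n\}$.

**Definition 3.** Let $\lambda_T$ be the unique root of $2w_T(\lambda)=\lambda$ in $(\varphi,2]$. If there is no root, put $\lambda_T=\varphi$.

For a finite tree, the root exists by (8). It depends only on the profile, so we also write $\lambda_d$. For every tree and every $\lambda\in(\varphi,2]$,

$$\lambda_T\ge\lambda\iff N_T(\lambda)\le N^*(\lambda):=\frac{1-\lambda/2}{1-z-z^2}, \tag{9}$$

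and equality holds on both sides simultaneously. Thus enlarging a tree cannot increase $\lambda_T$, and $\lambda_{T|_n}\to\lambda_T$.

**Definition 4.** For finite trees and variables $\xi_k\in\mathbb R^p$, put $b_\emptyset(\xi_0,\xi_1,\dots)=\xi_0$ and

$$b_T(\xi_0,\xi_1,\dots)=b\big(b_{T_1}(\xi_1,\xi_2,\dots),\,b_{T_2}(\xi_2,\xi_3,\dots)\big),\qquad T\ne\emptyset.$$

Let $P_d$ be the sum of $b_T$ over all trees with profile $d$. The profile $d$ is *active* if $P_d\not\equiv0$.

The polynomial $P_d$ is homogeneous of degree $d_k$ in $\xi_k$. Repeated substitution of $x_j=\varepsilon_j+b(x_{j-1},x_{j-2})$ gives, for $n>K\ge0$, the finite expansion

$$x_n=\sum_dP_d(\varepsilon_n,\dots,\varepsilon_{n-K},\,x_{n-K-1},\,x_{n-K-2},\,0,0,\dots). \tag{10}$$

**Theorem 1.** *Fix $G$, a divided difference satisfying (C2), and a matrix $A_*$ of rank $p$. Then*

$$\rho=\inf\{\lambda_d:\ d\text{ is active}\}. \tag{11}$$

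*Moreover, for some $F$ satisfying (C1) and (C3), method (2) generates a sequence converging to 0 with order exactly $\rho$.*

**Proof.** Denote the right side of (11) by $\rho_b$.

*Step 1. Every sequence (2) converging to 0 has order at least $\rho_b$.*

For $1<\lambda<\varphi$, Lemma 2 applies with $K=0$ and $\tau=z+z^2>1$. So the order is at least $\varphi$.

Now let $\varphi<\lambda<\rho_b$. Choose $K$ with $\tau:=\rho_b/\lambda-(\varphi/\lambda)^K>1$. For active $d$, we have $2\sum d_kz^k\ge\lambda_d\ge\rho_b$. Under (5) and (6), the corresponding term of (10) has norm at most $Ce^{-s\tau_d}$, where, by (8),

$$\tau_d=2z\sum_{k\le K}d_kz^k+\sum_{k>K}d_kz^k\ \ge\ 2z\sum_kd_kz^k-\sum_{k>K}d_kz^k\ \ge\ \tau .$$

Lemma 2 gives order at least $\lambda$.

*Step 2. Construction of a slow sequence.*

We use the following fact. For any $D$ and $\eta>0$, there is $c>0$ such that every real polynomial $h$ of degree at most $D$ on $\mathbb R^p$ satisfies

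$$|h(\zeta)|\ge c\max|\text{coefficients of }h| \tag{12}$$

on the unit ball, outside a set of relative volume at most $\eta$. Otherwise, a limit of normalized polynomials would be a nonzero polynomial vanishing on a set of positive volume.

For each active $d$, let $K=K(d)$ be the last index with $d_K\ne0$. Choose $\eta_d>0$ with $\sum_d(K(d)+1)\eta_d<1$. Choose also a coordinate of $P_d$ and a monomial $\xi_0^{\gamma_0}\cdots\xi_K^{\gamma_K}$ occurring in it. Here $\gamma_k$ is a multi-index of degree $d_k$.

Let $Q_0$ be the same coordinate of $\sum_{d'}P_{d'}(\xi_0,\dots,\xi_{K+2},0,\dots)$. For $0\le k\le K$, let $Q_{k+1}(\xi_{k+1},\dots,\xi_{K+2})$ be the coefficient of $\xi_k^{\gamma_k}$ in $Q_k$. By Kraft's equality, a profile that agrees with $d$ up to index $K$ equals $d$. Hence $Q_{K+1}$ is a nonzero constant. For $n>K$, write

$$q_{n,k}=Q_k(\varepsilon_{n-k},\dots,\varepsilon_{n-K},x_{n-K-1},x_{n-K-2}),\qquad q_{n,K+1}=Q_{K+1}.$$

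Let $c_d$ be the constant in (12) for $D=\deg Q_0$ and $\eta=\eta_d$.

Start with small nonzero $x_{-1}$ and $x_0$. At step $j\ge1$, put

$$\varepsilon_j=\|x_{j-1}\|^2\zeta,\qquad x_j=b(x_{j-1},x_{j-2})+\varepsilon_j .$$

We choose $\zeta$ in the unit ball so that

$$|q_{j+k,k}|\ge c_d\,\|x_{j-1}\|^{2d_k}\,|q_{j+k,k+1}| \tag{13}$$

for all active $d$ and all $0\le k\le K(d)$ with $j+k>K(d)$. Such a choice exists. Indeed, $q_{j+k,k+1}$ is already determined, and $q_{j+k,k}$ is a polynomial in $\zeta$ whose coefficient of $\zeta^{\gamma_k}$ is $\|x_{j-1}\|^{2d_k}q_{j+k,k+1}$. By (12), the excluded sets have total relative volume less than 1.

If the initial points are small enough, then $\|x_j\|\le\|x_{j-1}\|/4$ for all $j\ge1$. By (10), $q_{n,0}$ is a coordinate of $x_n$. Applying (13) with $j=n-k$ for $k=0,\dots,K$, we get

$$\|x_n\|\ge c_d'\prod_k\|x_{n-k-1}\|^{2d_k},\qquad n>K(d), \tag{14}$$

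with $c_d'>0$. The profile $(1,0,\dots)$ is always active, so

$$\|x_n\|\ge c\|x_{n-1}\|^2>0. \tag{15}$$

By (14), for large $C$ the numbers $\ell_n=C-\ln\|x_n\|$ satisfy $\ell_n\le2\sum_kd_k\ell_{n-k-1}$. Therefore $\ell_n=O(\lambda_d^n)$. This holds for every active $d$, so the order of $\{x_n\}$ is at most $\rho_b$.

*Step 3. Construction of $F$.*

Let $F_0(x)=-G(0)+(A_*-G(0,0))x$, and let $\Psi_0$ be its iteration map. Put

$$A_n=F_0'+G(x_n,x_{n-1}),\qquad v_n=A_n\big(\Psi_0(x_n,x_{n-1})-x_{n+1}\big).$$

By (4) and (15), $\|v_n\|\le C\|x_n\|^2$. Take a smooth function $\chi$ supported in the unit ball and equal to 1 near 0. Define

$$F(x)=F_0(x)+\sum_{n\ge0}\chi\!\left(\frac{2(x-x_n)}{\|x_n\|}\right)v_n .$$

The supports of the terms are disjoint. The sum is smooth outside 0, where its value, first derivative and second derivative are $O(\|x\|^2)$, $O(\|x\|)$ and $O(1)$. Hence $F$ satisfies (C1) and (C3).

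Finally, $F'(x_n)=F_0'$ and $F(x_n)=F_0(x_n)+v_n$. Thus

$$\Psi(x_n,x_{n-1})=\Psi_0(x_n,x_{n-1})-A_n^+v_n=x_{n+1}.$$

So method (2) generates $\{x_n\}$, and by Step 1 its order equals $\rho_b$. □

**Corollary 1.** *We have $\rho=2$ if and only if $b=0$. Otherwise, $\rho$ is at most the real root $1.7692\ldots$ of $\lambda^3=2\lambda+2$.*

**Proof.** If $b=0$, only the profile of the empty tree is active. Otherwise, the profile $(0,1,1,0,\dots)$ of $\{o\}$ is active. □

## 4. The Set of Guaranteed Orders

Let $\Sigma$ be the set of all guaranteed orders, for all $m\ge p\ge1$ and all data satisfying (C2) and (C3). We first produce elements of $\Sigma$ from quadratic systems. Their error components behave as coupled sequences in the sense of [8].

Split $\{1,\dots,p\}$ into sets $I$ and $J$. Fix an index $r$ and, for each $i\in J$, indices $\alpha(i)\le\beta(i)$. Let $m=p$ and

$$\begin{aligned}F_i(u)&=u_i+u_r^2, & G_i(u)&=0, & i&\in I,\\ F_i(u)&=u_i, & G_i(u)&=u_{\alpha(i)}u_{\beta(i)}, & i&\in J.\end{aligned} \tag{16}$$

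**Lemma 3.** *Suppose that $\lambda\in(\varphi,2]$ and numbers $w_i\in[\lambda/2,1]$ satisfy*

$$w_r=\lambda/2,\qquad w_i=1\ \ (i\in I),\qquad w_i=zw_{\alpha(i)}+z^2w_{\beta(i)}\ \ (i\in J).$$

*Then $\rho=\lambda$ for system (16) with divided difference (3). On this system itself, method (2) has order exactly $\lambda$ for an open set of initial pairs whose closure contains $(0,0)$.*

**Proof.** Here $A_*$ is the identity. The $i$th coordinate of $b(u,v)$ is $u_{\alpha(i)}v_{\beta(i)}$ for $i\in J$, and 0 for $i\in I$. Induction on (7) shows that $w_T(\lambda)\ge w_i$ whenever the $i$th coordinate of $b_T$ is not identically zero. Thus $\lambda_d\ge\lambda$ for all active $d$, and $\rho\ge\lambda$.

Writing $\alpha,\beta$ for $\alpha(i),\beta(i)$, method (2) reads

$$\begin{aligned}x_{n+1,i}+2x_{n,r}x_{n+1,r}&=x_{n,r}^2, & i&\in I,\\ x_{n+1,i}+x_{n-1,\beta}\,x_{n+1,\alpha}+x_{n,\alpha}\,x_{n+1,\beta}&=x_{n,\alpha}\,x_{n-1,\beta}, & i&\in J.\end{aligned}$$

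Denote the right sides by $h_i$, and substitute $x_{n+1,i}=h_i\zeta_i$. The equations become

$$\zeta_i+\frac{2h_r}{x_{n,r}}\zeta_r=1\quad(i\in I),\qquad \zeta_i+\frac{h_\alpha}{x_{n,\alpha}}\zeta_\alpha+\frac{h_\beta}{x_{n-1,\beta}}\zeta_\beta=1\quad(i\in J). \tag{17}$$

Take $s$ large, and choose initial points of the form $x_{n,i}=\exp(-t_{n,i}\lambda^nw_i)$ with $|t_{n,i}-s|<1$ for $n=-1,0$. We claim that this representation persists, with

$$|t_{n,i}-s|\le1+z+\dots+z^n<3,\qquad n\ge0.$$

Assume the claim up to index $n$. The relations for the $w_i$ give $h_i=\exp(-t\lambda^{n+1}w_i)$, where $t$ is a convex combination of earlier values $t_{k,j}$. For large $s$, independently of $n$, all ratios $h_i/x_{n,i}$ and $h_i/x_{n-1,i}$ are therefore at most $1/6$.

Then (17) has a unique solution, and $|\zeta_i-1|\le1/2$. Hence $|\ln\zeta_i|\le\ln2<w_i$ and $|t_{n+1,i}-t|\le z^{n+1}$. This proves the claim, so these sequences have order exactly $\lambda$. □

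**Definition 5.** A tree $T$ is *admissible* if $\lambda_T>\varphi$ and $\lambda_{T_\nu}\ge\lambda_T$ for every word $\nu$.

Let $\omega\approx1.6956$ and $\sigma\approx1.7278$ be the positive roots of $\omega^3=\omega^2+2$ and $\sigma^4=4\sigma+2$. For $k\ge0$, let $\mu_k$ be the positive root of

$$\lambda=2\Big(\lambda^{-2k}+\sum_{j=1}^k\lambda^{1-2j}\Big).$$

Thus $\mu_0=2$, $\mu_1\approx1.7693$, $\mu_2\approx1.7426$ and $\mu_3\approx1.7354$.

**Theorem 2.** *The set $\Sigma$ and its closure $\overline\Sigma$ have the following properties.*

*(a) $\overline\Sigma=\{\varphi\}\cup\{\lambda_T: T\text{ is admissible}\}$. The values given by finite admissible trees are dense in $\overline\Sigma$, and each is realized by a quadratic system as in Lemma 3.*

*(b) $\overline\Sigma$ contains the interval $[\varphi,\omega]$.*

*(c) $\overline\Sigma\cap[\omega,2]$ has Hausdorff dimension $\ln\varphi/\ln\omega\approx0.911$. In particular, it has measure zero, and the interval in (b) cannot be extended.*

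*(d) $\Sigma\cap[\sigma,2]=\{\sigma,\sqrt3\}\cup\{\mu_k:k\ge0\}$, and $\mu_k$ decreases to $\sqrt3$.*

**Proof of (a).** Let $\Sigma_0$ be the set of values $\lambda_T$ for finite admissible $T$.

Given such a tree, let $J$ consist of its words and $I$ of its leaves. Number all these indices by nondecreasing depth. Put $r=o$, $\alpha(\nu)=\nu1$, $\beta(\nu)=\nu2$ and $w_\nu=w_{T_\nu}(\lambda_T)$. Admissibility gives $w_\nu\ge\lambda_T/2$, so Lemma 3 applies. Hence $\Sigma_0\subset\Sigma$.

Conversely, fix $b$ and an active profile $d\ne(1,0,\dots)$. We have

$$P_d=\sum b\big(P_{d'}(\xi_1,\dots),P_{d''}(\xi_2,\dots)\big),$$

where the sum runs over pairs of profiles with $d_k=d'_{k-1}+d''_{k-2}$. So some such pair $d',d''$ is active. By induction on the number of leaves, $d$ is the profile of a tree all of whose branches have active profiles. A branch $S$ with the least value $\lambda_S$ is admissible, and $\rho\le\lambda_S\le\lambda_d$. Theorem 1 now gives $\rho\in\overline{\Sigma_0}$. Therefore $\overline\Sigma=\overline{\Sigma_0}$.

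Let $T$ be infinite and admissible. Every branch of $T|_n$ is contained in a branch of $T$. So a branch $S$ of $T|_n$ with the least value is admissible, and $\lambda_T\le\lambda_S\le\lambda_{T|_n}$. Letting $n\to\infty$ gives $\lambda_T\in\overline{\Sigma_0}$.

Finally, suppose that admissible trees $T^j$ have values tending to $\lambda>\varphi$. Pass to a subsequence along which the membership of each word is eventually constant, and let $T$ be the limit tree. Dominated convergence and (9) give $N_{T_\nu}(\lambda)\le N^*(\lambda)=N_T(\lambda)$ for all $\nu$. So $T$ is admissible and $\lambda_T=\lambda$. The inclusion $\varphi\in\overline\Sigma$ follows from the next part.

**Proof of (b).** A *path* is the tree of all finite prefixes of an infinite word. Every path satisfies

$$\underline a:=\frac1{1-z^2}\ \le\ N_T\ \le\ \overline a:=\frac1{1-z}.$$

The bounds are attained by $222\ldots$ and $111\ldots$. These paths have $w_T=z/(1-z^2)$ and $w_T=z^2/(1-z)$, so their values $\lambda_T$ are $\sqrt3$ and $\omega$. By (9),

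$$N^*(\lambda)\ge\overline a\iff\lambda\le\omega. \tag{18}$$

Let $H_\nu$ be the smallest interval containing $N_T$ for all paths through $\nu$. It is a translate of $z^{|\nu|}[\underline a,\overline a]$. It consists of a left piece $H_{\nu2}$, a gap, and a right piece $H_{\nu1}$. Their relative lengths are $z^2$, $1-z-z^2$ and $z$. Since $z\ge1/2$, we have $1-z-z^2\le z^2$.

Fix $\lambda\in(\varphi,\omega]$ and put $g(t)=1+(z+z^2)t$. Then $g(\underline a)=\overline a$. We first show that every $t\in[\overline a,g(\overline a)]$ equals $N_T$ for a tree whose branches $T_1$ and $T_2$ are paths. The argument is Hall's method for sums of Cantor sets [11].

We maintain intervals $X=zH_\nu$ and $Y=z^2H_\mu$ such that $t-1\in X+Y$ and the ratio of their lengths lies in $[z^2,z^{-2}]$. Initially $\nu=\mu=o$. The gap in the longer interval is no longer than the other interval, so removing it does not change $X+Y$. We can therefore replace the longer interval by one of its two pieces and keep both properties. Repeating this step, we make both lengths tend to zero and obtain the two paths.

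All other branches of this tree are paths or empty, so $N_{T_\nu}\le N_T$ for all $\nu$. If a tree $S$ has this property, then so does the tree with $T_1=T_2=S$, because $N_T=g(N_S)\ge N_S$. The iterates of $\overline a$ under $g$ increase to $1/(1-z-z^2)$. Hence every number in $[\overline a,1/(1-z-z^2))$ is $N_T$ for a tree with this property.

By (18), the number $N^*(\lambda)$ lies in this interval. The corresponding tree is admissible, and $\lambda_T=\lambda$.

**Proof of (c).** Let $T$ be infinite and admissible, with $\lambda=\lambda_T>\omega$. We claim that $T$ has at most one word of each depth.

Otherwise, take two distinct words of the least possible common depth $k$. Let $\nu$ be their longest common prefix, and put $l=k-|\nu|\ge2$. The prefixes of these two words occupy every depth from $|\nu|$ to $k$. This is clear up to depth $|\nu|+2$. If both words skipped a later depth $j$, they would have distinct prefixes of depth $j-1<k$, contrary to the choice of $k$.

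By König's lemma, $T$ contains a path. This path has a word of depth $|\nu|$ or $|\nu|+1$. By minimality of $k$, that word is $\nu$ or $\nu1$. So $T_\nu$ contains a path, and

$$N_{T_\nu}\ \ge\ \sum_{j<l}z^j+2z^l+z^{l+2}+z^{l+4}+\dots\ =\ \overline a+z^l\,\frac{1-z-z^2}{1-z^2}\ >\ \overline a\ >\ N^*(\lambda).$$

This contradicts admissibility and proves the claim.

Thus $N_T=\sum n_kz^k$, where $n_k\in\{0,1\}$ and no two consecutive digits vanish. There are $O(\varphi^n)$ choices for the first $n$ digits. If two such trees share these digits and $\omega<\lambda_T\le\lambda_S$, then

$$\lambda_S-\lambda_T\le2w_S(\lambda_T)-2w_T(\lambda_T)\le C\omega^{-n}.$$

Finite trees contribute only countably many values. Hence the dimension is at most $\ln\varphi/\ln\omega$.

For the reverse inequality, fix $k\ge4$. Call a word of depth $k$ ending in 2 a *block*. There are $f_k\ge\varphi^{k-3}$ blocks. Consider the paths of the infinite words $1^kB_1B_2\ldots$, where $1^k$ denotes $k$ letters 1 and the $B_j$ are blocks. Their values lie in $[\omega,\omega_k]$, where $\omega_k$ is the value of the tree of prefixes of $1^k$. Note that $\omega_k\to\omega$.

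Every proper suffix of such a word begins with a shorter run of ones than the word itself. Since $H_{\nu2}$ lies to the left of $H_{\nu1}$, these paths are admissible.

Suppose that two of them, $T$ and $S$, first differ in the $j$th block. The gap between the corresponding intervals gives $|N_S(\lambda_T)-N_T(\lambda_T)|\ge c\,\omega_k^{-k(j+1)}$. Here $N_T(\lambda_T)=N^*(\lambda_T)$. The function $N_S-N^*$ vanishes at $\lambda_S$ and is Lipschitz on $[\omega,2]$, uniformly in $S$. Therefore

$$|\lambda_S-\lambda_T|\ge c'\omega_k^{-k(j+1)} .$$

Choose the blocks independently and uniformly. The distribution of $\lambda_T$ gives mass at most $f_k^{-j}$ to any set of diameter less than $c'\omega_k^{-k(j+1)}$. By the mass distribution principle [12], the dimension is at least $\ln f_k/(k\ln\omega_k)$. Let $k\to\infty$.

**Proof of (d).** The tree $\{o,1\}$ is admissible. Its leaves have depths 2, 2 and 3, so its value is $\sigma$. If an admissible tree $T$ contains a word $\nu1$, then $T_\nu\supset\{o,1\}$, and $\lambda_T\le\lambda_{T_\nu}\le\sigma$.

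The remaining trees are the path $222\ldots$ and its truncations. The truncation with $k$ words is admissible and has value $\mu_k$. These values decrease to $\sqrt3>\sigma$. Finally, $\sqrt3\in\Sigma$ by Lemma 3 with $p=2$, $I=\{1\}$, $r=2$, $\alpha(2)=1$ and $\beta(2)=2$. □

**Remark 1.** A discrete sequence, a fractal part and an interval also appear in the Lagrange spectrum of Diophantine approximation [13]. The interval $[\varphi,\omega]$ plays the role of Hall's ray.

**Remark 2.** The gaps concern orders valid for all $F$, as in the corollaries of [1]. A particular $F$ may give a higher order than $\rho$, and Theorem 2 does not restrict that order.

## 5. A Fixed Number of Unknowns

Define polynomials in $u,v\in\mathbb R^p$ by $W_0=v$, $W_1=u$ and $W_{j+1}=b(W_j,W_{j-1})$. Let $\delta_p$ be the infimum of $\rho-\varphi$ over all data with $p$ unknowns and $\rho>\varphi$.

**Theorem 3.** *Under (C1)–(C3), we have $\rho>\varphi$ if and only if $W_{2p}\equiv0$. Moreover, $\delta_p>0$, and as $p\to\infty$,*

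$$(1+o(1))\frac{\varphi^{-2p-1}}{\sqrt5}\ \le\ \delta_p\ \le\ (1+o(1))\frac{\varphi^{-2p}}{\sqrt5}. \tag{19}$$

**Proof.** Put $\Phi(u,v)=(b(u,v),u)$, so that $\Phi^k=(W_{k+1},W_k)$. The Zariski closures $Z_k$ of $\Phi^k(\mathbb C^{2p})$ form a decreasing chain of irreducible varieties, with $Z_{k+1}=\overline{\Phi(Z_k)}$. Each strict inclusion lowers the dimension, so the chain is constant from $k=2p$ on.

Suppose that $W_{2p}\not\equiv0$. Then no $Z_n$ equals $\{0\}$. Since $W_n\equiv0$ would imply $W_{n+1}\equiv0$, no $W_n$ vanishes identically. The polynomial $W_n(\xi_{n-1},\xi_n)$ is the sum of the $P_d$ with $d$ supported on $\{n-1,n\}$, so one such $d$ is active. By (8), it satisfies $\sum d_kz^k\le(\varphi/\lambda)^{n-1}$ for each $\lambda>\varphi$. Thus $\lambda_d<\lambda$ for large $n$, and $\rho=\varphi$.

Now suppose that $W_{2p}\equiv0$. For $\varphi<\lambda<2$, put $K=2p-2$ and

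$$\kappa_k=(2z-1)z^K-(1-z-z^2)\sum_{j=k}^{K-1}z^j,\qquad 0\le k\le K.$$

These numbers increase with $k$. Assume $\kappa_0>0$ and (5). Set

$$y_k=W_{2p-k}(x_{n-2p+1},x_{n-2p}),\qquad \Delta_k=x_{n-k}-y_k.$$

Then $\Delta_{K+1}=\Delta_{K+2}=0$, $\Delta_0=x_n$, and

$$\Delta_k=\varepsilon_{n-k}+b(\Delta_{k+1},x_{n-k-2})+b(y_{k+1},\Delta_{k+2}).$$

Downward induction gives $\|\Delta_k\|\le Ce^{-s(z^k+\kappa_k)}$. Indeed, (6) bounds the first term. For the other two, use $\|y_{k+1}\|\le\|x_{n-k-1}\|+\|\Delta_{k+1}\|\le Ce^{-sz^{k+1}}$ and the identity

$$z^{k+1}+z^{k+2}+\kappa_{k+1}=z^k+\kappa_k .$$

Lemma 2 with $\tau=1+\kappa_0$ now gives $\rho\ge\lambda$.

The condition $\kappa_0>0$ holds whenever

$$1-z-z^2<(2z-1)(1-z)z^{2p-2}.$$

Hence $\delta_p>0$. For $\lambda=\varphi+t\varphi^{-2p}$ with fixed $t>0$, the two sides are asymptotic to $\sqrt5\,t\,\varphi^{-2p-2}$ and $\varphi^{-2p-3}$. This proves the lower bound in (19).

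For the upper bound, take (16) with $I=\{p\}$, $r=1$, $\alpha(i)=1$ and $\beta(i)=i+1$. Let $\lambda\in(\varphi,2]$ solve

$$\sum_{j=1}^{p-1}z^{2j-1}+2z^{2p-1}=1,\qquad\text{that is,}\qquad 1-z-z^2=z^{2p-1}(1-2z^2). \tag{20}$$

A root exists because the left side of the first equation exceeds 1 at $\lambda=\varphi$ and is at most 1 at $\lambda=2$. Put $w_p=1$ and $w_i=\frac12+z^2w_{i+1}$. Since $z^2<\frac12$, these numbers increase with $i$, and (20) gives $w_1=\lambda/2$. By Lemma 3, $\rho=\lambda$.

The second equation in (20) first gives $\lambda-\varphi=O(\varphi^{-2p})$. Substituting this back gives $\sqrt5(\lambda-\varphi)\sim\varphi^{-2p}$. □

**Corollary 2.** *For $p=2$, the guaranteed orders are exactly $\varphi$, $\omega$, $\sqrt3$, $\mu_1$ and $2$.*

**Proof.** Let $b\ne0$ and $\rho>\varphi$, so that $W_4\equiv0$. Every matrix $b(u,\cdot)$ is singular, since otherwise $Z_1=Z_0$. A linear space of singular $2\times2$ matrices has a common kernel line or a common image line.

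In the first case, $b(u,v)=l(v)Mu$ for a linear form $l$ and a matrix $M$. Then $W_4=l(v)^2\,l(u)\,l(Mu)\,M^3u$, so $M$ is singular. Hence in both cases $b=\psi(u,v)f$ for a bilinear form $\psi$ and a vector $f$. Now $W_4=\psi(u,v)^2\psi(f,u)\psi(f,f)f$, which forces $\psi(f,f)=0$.

Consequently, $b_T\equiv0$ if $T$ contains both $\nu1$ and $\nu2$ for some $\nu$. Every other nonempty finite tree consists of the prefixes of one word, and distinct words give distinct profiles. For such a tree, $b_T$ is $f$ times a product of scalar factors: one factor $\psi(f,\xi_k)$ for each letter 1, one factor $\psi(\xi_k,f)$ for each letter 2, and a final factor $\psi(\xi_k,\xi_{k+1})$, with suitable indices $k$. Theorem 1 gives:

- $\rho=\omega$ if $\psi(f,\cdot)\ne0$;
- $\rho=\sqrt3$ if $\psi(f,\cdot)=0$ and $\psi(\cdot,f)\ne0$;
- $\rho=\mu_1$ otherwise.

The value 2 occurs for $G\equiv0$. The other four values occur in the next section. □

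## 6. Examples

Table 1 lists four systems of the form (16) in the unknowns $(u,v)$, with divided difference (3). The first three orders follow from Lemma 3. In the fourth example, $b(e,e)=e$ for $e=(1,1)$, so $\rho=\varphi$ by Theorem 3.

To compare the errors, take $x_{-1}=(t^2,t^2)$ and $x_0=(t^3,t^3)$. Then (17) gives $x_{n+1,i}=h_i(1+O(t))$ as $t\to0$. So $\|x_n\|$ is asymptotic to a constant times an integer power of $t$, and the table lists these exact exponents.

**Table 1.** Guaranteed orders and exponents of $t$ in $\|x_n\|$.

| Example | $F$ | $G$ | $\rho$ | $n=2$ | $n=4$ | $n=6$ | $n=8$ | $n=10$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $(u+v^2,\ v)$ | $(0,\ u^2)$ | $\mu_1$ | 9 | 28 | 88 | 276 | 864 |
| 2 | $(u+v^2,\ v)$ | $(0,\ uv)$ | $\sqrt3$ | 9 | 27 | 81 | 243 | 729 |
| 3 | $(u,\ v+u^2)$ | $(uv,\ 0)$ | $\omega$ | 8 | 24 | 68 | 196 | 564 |
| 4 | $(u,\ v)$ | $(v^2,\ u^2)$ | $\varphi$ | 8 | 21 | 55 | 144 | 377 |

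**Remark 3.** Example 4 is the secant type method applied to the residual of Example 1. On this residual, the combined method has a strictly higher order than the secant type method, although it is not quadratic. Examples 2 and 3 differ only in the numbering of the unknowns and equations, so renumbering can change the order. In Example 1 of [1], the nondifferentiable part is affine near the solution, so there $b=0$ and $\rho=2$.

## 7. Conclusions

Under (C1)–(C3), the order $(1+\sqrt5)/2$ of [1] can be raised for given $G$, divided difference and $A_*$ exactly when $W_{2p}\equiv0$. Formula (11) gives the best possible order, and some $F$ always attains it. Over all dimensions, these orders are dense up to $\omega$, have a fractal closure beyond $\omega$, and form a discrete sequence above $\sqrt3$.

Two questions remain open. Below $\sigma$, we have described the closure of $\Sigma$ but not $\Sigma$ itself. Also, the two bounds in (19) differ by the factor $\varphi$.
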